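\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\hth}{\widehat{\theta}}
\newcommand{\hw}{\widehat{\omega}}
\newcommand{\hmu}{\widehat{\mu}}

\title{A short proof and a correction of the oracle property for biomarker selection based on the weighted Youden index}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Biomarkers can be selected and combined by maximizing a smoothed weighted Youden index with a SCAD penalty. Sun et al.\ (2025) support this method with an oracle theorem, which asserts sparsity and asymptotic normality of a root-$n$ consistent local maximizer. In this paper, we obtain both conclusions from one expansion of the first-order condition. At a fixed bandwidth, the argument takes a few lines and assumes nothing about the biomarkers beyond finite second moments. Sparsity holds as originally stated. The stated normal limit also holds, but only after a term for the cutoff and the norm constraint is added to the normalized estimator. We show that without this term the formula is false whenever the biomarkers have a density. The same argument applies to vanishing bandwidths, where the rate is $(nh_n)^{-1/2}$ and root-$n$ consistency fails.

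\medskip\noindent
\textbf{Key words:} Lagrange multiplier; Oracle property; SCAD; Weighted Youden index.
\end{abstract}

\section{Introduction}

A diagnostic rule built from several biomarkers must specify which of them to use, how to weight them, and where to place the cutoff. Penalized maximization of the weighted Youden index makes these choices together. The usual guarantee for such a method is the oracle property: irrelevant biomarkers receive coefficient zero, and the other parameters are estimated as accurately as if the relevant set were known.

Existing proofs of oracle properties for the SCAD penalty are mainly of two kinds. The first follows \citet{fan2001variable}. Once a root-$n$ consistent local maximizer is available, a sparsity lemma determines the signs of the partial derivatives throughout a shrinking neighborhood, and moves the irrelevant coefficients to zero with the others held fixed. A separate expansion then gives normality. The original argument assumes dominated third derivatives and a nonsingular information matrix. It needs adjustment under a norm constraint, because the move leaves the unit sphere.

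The second kind starts from the estimator restricted to the true support, bounds its error, and verifies that it is a local solution of the full problem \citep{kim2008smoothly,fan2011nonconcave,loh2017support}. This approach is effective in high dimensions. However, it concerns one particular solution, and further work is needed to identify a given local maximizer with it.

More recently, \citet{sun2025biomarkers} introduced the SCAD-penalized smoothed weighted Youden index estimator. Their main statistical result is its oracle property (their Theorem 6), which is preceded by an existence result (their Theorem 5). They describe their proofs as being of the first kind, with modifications for smoothing and for the norm constraint. These proofs and their regularity conditions are in a supplement that was not available to us, so our comparison rests on that description.

We give a proof that expands the first-order condition once, at the given maximizer. The limit of the resulting identity shows that the target is stationary, the rows of the irrelevant biomarkers give sparsity, and the rows of the relevant ones give normality. The proof of the oracle theorem thus needs no sparsity lemma, restricted estimator or matrix inverse. At a fixed bandwidth it needs no bias calculation or third derivative either. Its two ingredients are classical. Expanding the equations for a constrained estimator and its multiplier goes back to \citet{aitchison1958maximum}, and ruling out a nonzero coefficient through its own first-order condition is the device used by \citet{zou2006adaptive} for the adaptive lasso.

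The theorem cannot be proved exactly as printed, because its normality formula is false (Proposition \ref{prop:false}). The printed limit depends on the bandwidth $h$, so we first hold $h$ fixed. Under the original conditions on the penalty, we prove sparsity unchanged, and normality with the original rate and covariance but one additional term on the left side. Since \citet{sun2025biomarkers} also let $h$ tend to zero, we treat that case as well, for a range of bandwidths that includes theirs. The rate is then the one found by \citet{horowitz1992smoothed} for the smoothed maximum score estimator; see \citet{feng2019nonregular} for related rates and lower bounds in sparse models.

Section 2 sets up the problem and states two elementary lemmas. Section 3 gives the results for a fixed bandwidth, and Section 4 those for a vanishing bandwidth. Section 5 contains an example and Section 6 a discussion. All proofs are in the Appendix.

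\section{Preliminaries}

\subsection{Notations}

Let $X_1,\dots,X_{n_1}$ and $Y_1,\dots,Y_{n_0}$ be independent random samples of the biomarker vectors $X$ and $Y$ of diseased and healthy subjects. The dimension $p$ is fixed, $n=n_0+n_1$, and $n_k/n\to\rho_k\in(0,1)$. We collect the coefficients and the cutoff in $\theta=(\omega^T,c)^T$, which ranges over $\Theta=\{\theta:\|\omega\|=1\}$. For a weight $\pi\in(0,1)$, the target $\theta_0=(\omega_0^T,c_0)^T$ maximizes
\[
F(\theta)=(1-\pi)\Prob(\omega^TY\le c)-\pi\Prob(\omega^TX\le c)
\]
over $\Theta$. The coordinates are ordered so that $\omega_{t0}\ne0$ exactly when $t\le s$. For any vector, the superscript $(1)$ selects coordinates $1,\dots,s$, and $(2)$ selects coordinates $s+1,\dots,p$.

Let $J=\operatorname{diag}(1,\dots,1,0)$, so that $J\theta=(\omega^T,0)^T$ is the unit normal to $\Theta$ at $\theta$. A vector $d$ is called \emph{tangent} if $d^TJ\theta_0=0$. Expanding the squared norm gives
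\begin{equation}\label{eq:sphere}
d^TJ\theta_0=-\tfrac12d^TJd\qquad\text{whenever }\theta_0+d\in\Theta .
\end{equation}

\subsection{Estimation}

Write $\Phi$ and $\phi$ for the standard normal distribution function and density. The smoothed criterion and its penalized version are
\begin{align*}
S_n(\theta)&=\frac{1-\pi}{n_0}\sum_{j=1}^{n_0}\Phi\Big(\frac{c-\omega^TY_j}{h}\Big)-\frac{\pi}{n_1}\sum_{i=1}^{n_1}\Phi\Big(\frac{c-\omega^TX_i}{h}\Big),\\
L_n(\theta)&=S_n(\theta)-\sum_{t=1}^pp_{\lambda_n}(|\omega_t|).
\end{align*}
Here $p_\lambda(x)=\int_0^x\min\{\lambda,(a\lambda-u)_+/(a-1)\}\,du$, with $a>2$, is the SCAD penalty. Its slope lies in $[0,\lambda]$, equals $\lambda$ on $(0,\lambda]$, and vanishes beyond $a\lambda$. As in \citet{sun2025biomarkers}, put
\[
a_n=\max_{t\le s}p'_{\lambda_n}(|\omega_{t0}|),\quad
b=\big(p'_{\lambda_n}(|\omega_{t0}|)\sgn\omega_{t0}\big)_{t\le s},\quad
\Sigma=\operatorname{diag}\big(p''_{\lambda_n}(|\omega_{t0}|)\big)_{t\le s}.
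\]
If $\lambda_n\to0$, all three are zero for large $n$.

A \emph{local maximizer} is an estimator $\hth=(\hw^T,\widehat c)^T$ that locally maximizes $L_n$ on $\Theta$ with probability tending to one. It is \emph{root-$n$ consistent} if $\hth-\theta_0=O_p(n^{-1/2})$.

\subsection{Properties of the criterion}

Derivatives are taken in $\R^{p+1}$. The gradient $\nabla S_n(\theta_0)$ equals $\pi\bar U+(1-\pi)\bar V$, where the bars denote sample means of
\[
U=\frac1h\phi\Big(\frac{c_0-\omega_0^TX}{h}\Big)\begin{pmatrix}X\\-1\end{pmatrix},\qquad
V=-\frac1h\phi\Big(\frac{c_0-\omega_0^TY}{h}\Big)\begin{pmatrix}Y\\-1\end{pmatrix}.
\]
The oracle theorem uses a single regularity condition.
\begin{itemize}
\item[(C1)] The bandwidth $h>0$ is fixed, and $\E\|X\|^2+\E\|Y\|^2<\infty$.
\end{itemize}
Under (C1), let $r_n=n^{-1/2}$, $F_h=\E S_n$, $g=\nabla F_h(\theta_0)$, $H=\nabla^2F_h(\theta_0)$, $\mu=g^TJ\theta_0$, and
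\[
\Gamma=\frac{\pi^2}{\rho_1}\Cov(U)+\frac{(1-\pi)^2}{\rho_0}\Cov(V).
\]

\begin{lemma}[Gradient and Hessian]\label{lem:prob}
Under (C1),
\begin{equation}\label{eq:clt}
Z_n:=r_n^{-1}\{\nabla S_n(\theta_0)-g\}\xrightarrow{d}\N(0,\Gamma),
\end{equation}
and, for every sequence $\delta_n\to0$,
\begin{equation}\label{eq:hess}
\sup_{\|\theta-\theta_0\|\le\delta_n}\|\nabla^2S_n(\theta)-H\|\xrightarrow{P}0 .
\end{equation}
\end{lemma}

The second lemma is deterministic.

\begin{lemma}[First-Order Condition]\label{lem:kkt}
If $L_n$ has a local maximum on $\Theta$ at $\hth$, there are $\hmu\in\R$ and $q\in\R^{p+1}$ such that
\begin{equation}\label{eq:kkt}
\nabla S_n(\hth)=\hmu J\hth+q,
\end{equation}
where $q_{p+1}=0$, $|q_t|\le\lambda_n$ for all $t$, and $q_t=p'_{\lambda_n}(|\hw_t|)\sgn\hw_t$ whenever $\hw_t\neq0$.
\end{lemma}

\section{The penalized estimator with a fixed bandwidth}

\subsection{Convergence rate and oracle property}

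We begin with existence, which requires $\theta_0$ to be a nondegenerate local maximizer of $F_h$ on $\Theta$.
\begin{itemize}
\item[(C2)] $g=\mu J\theta_0$, and $d^T(\mu J-H)d>0$ for every nonzero tangent vector $d$.
\end{itemize}

\begin{theorem}[Existence and Rate]\label{thm:exist}
Assume (C1) and (C2). Suppose that $a_n\to0$ and that $p''_{\lambda_n}\to0$ uniformly on a neighborhood of each $|\omega_{t0}|$, $t\le s$; both hold if $\lambda_n\to0$. Then there is a local maximizer with $\|\hth-\theta_0\|=O_p(n^{-1/2}+a_n)$.
\end{theorem}

The first half of (C2) is a real restriction, since smoothing can move the maximizer. It cannot be avoided: when $\lambda_n\to0$, the proof of the next theorem derives it from the existence of a root-$n$ consistent local maximizer. This section never uses that $\theta_0$ maximizes $F$, so its results also apply with any nondegenerate local maximizer of $F_h$ as the target.

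We now state the main result, which does not assume (C2). Let $H_n^{11}$ be the leading $s\times s$ block of $\nabla^2S_n(\theta_0)$, and let $H_n^{1c}$ consist of the first $s$ entries of its last column.

\begin{theorem}[Oracle Property]\label{thm:oracle}
Assume (C1), $\lambda_n\to0$ and $\sqrt n\lambda_n\to\infty$. Every root-$n$ consistent local maximizer has the following properties.

(a) Sparsity: $\Prob(\hw^{(2)}=0)\to1$.

(b) Asymptotic normality:
\begin{multline}\label{eq:normal}
\sqrt n\big\{(\Sigma-H_n^{11})(\hw^{(1)}-\omega_0^{(1)})+b+R_n\big\}\\
\xrightarrow{d}\N\Big(0,\frac{\pi^2}{\rho_1}\Cov(U^{(1)})+\frac{(1-\pi)^2}{\rho_0}\Cov(V^{(1)})\Big),
\end{multline}
where $R_n=\hmu\hw^{(1)}-\mu\omega_0^{(1)}-H_n^{1c}(\widehat c-c_0)$ and $\hmu$ is the multiplier in \eqref{eq:kkt}.
\end{theorem}

Theorem 6 of \citet{sun2025biomarkers} asserts these conclusions without $R_n$. Their remaining hypothesis on the penalty, $\liminf_n\liminf_{x\to0^+}p'_{\lambda_n}(x)/\lambda_n>0$, always holds for SCAD.

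Eliminating the multiplier gives the joint law of the coefficients and the cutoff. Let the $s$ columns of $Q$ be an orthonormal basis of the tangent vectors $d$ with $d^{(2)}=0$, and put $A=Q^T(\mu J-H)Q$.

\begin{corollary}[Limit Law]\label{cor:law}
In Theorem \ref{thm:oracle}, suppose that $A$ is invertible, as it is under (C2), and let $K=QA^{-1}Q^T$. Then
\[
\sqrt n(\hth-\theta_0)=KZ_n+o_p(1)\xrightarrow{d}\N(0,K\Gamma K).
\]
The same expansion holds for any root-$n$ consistent local maximizer of $S_n$ on $\{\theta\in\Theta:\omega^{(2)}=0\}$.
\end{corollary}

Thus, to first order, nothing is lost by not knowing the relevant biomarkers in advance.

\subsection{Necessity of the correction}

The norm constraint leaves $\hw^{(1)}$ only $s-1$ directions in which to fluctuate, whereas the covariance in \eqref{eq:normal} has rank $s$ for continuous biomarkers. This leads to the following result.

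\begin{proposition}[Failure Without $R_n$]\label{prop:false}
Assume the conditions of Theorem \ref{thm:oracle}, and let $X$ have a Lebesgue density. Then \eqref{eq:normal} with $R_n$ deleted is false for every root-$n$ consistent local maximizer.
\end{proposition}

In particular, adding further regularity conditions cannot restore the printed formula.

\section{The penalized estimator with a vanishing bandwidth}

When $h=h_n\to0$, the smoothing bias vanishes, but the variance of $U$ and $V$ grows. Only Lemma \ref{lem:prob} has to be replaced. Put $W_1=(-X^T,1)^T$ and $W_0=(-Y^T,1)^T$, and assume the following.
\begin{itemize}
\item[(V1)] $n^\alpha h_n$ has a finite positive limit for some $\alpha\in[1/5,1/3)$. Fix an integer $m>4\alpha/(1-3\alpha)$.
\item[(V2)] For $k=0,1$, we have $\E\|W_k\|^{m+2}<\infty$, and $\theta_0^TW_k$ has a density $f_k$ with $f_k(0)>0$. The function $f_k(x)\E(\|W_k\|^{2m+2}\mid\theta_0^TW_k=x)$ is bounded, and $M_k(x)=f_k(x)\E(W_kW_k^T\mid\theta_0^TW_k=x)$ is continuous at zero.
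\item[(V3)] $F$ has bounded continuous derivatives up to order three on $O\times\R$, for a neighborhood $O$ of $\omega_0$ in $\R^p$. Also, $d^T\nabla^2F(\theta_0)d<0$ for every nonzero tangent vector $d$.
\end{itemize}
The bandwidth $(n_0n_1)^{-0.1}$ of \citet{sun2025biomarkers} satisfies (V1) with $\alpha=1/5$ and $m=3$. In this section we set $r_n=(nh_n)^{-1/2}$, $g=0$, $\mu=0$ and $H=\nabla^2F(\theta_0)$, and define $Z_n$, $A$ and $K$ from these values. With $\tau=\lim(nh_n^5)^{1/2}$, let
\[
B=\frac\tau2\,\partial_c^2\nabla F(\theta_0),\qquad
\Gamma_0=\Big\{\frac{\pi^2}{\rho_1}M_1(0)+\frac{(1-\pi)^2}{\rho_0}M_0(0)\Big\}\int\phi^2 .
\]

\begin{lemma}[Gradient and Hessian as $h_n\to0$]\label{lem:vanish}
Under (V1)--(V3), $Z_n\xrightarrow{d}\N(B,\Gamma_0)$, and \eqref{eq:hess} holds for some $\delta_n\to0$ with $r_n/\delta_n\to0$.
\end{lemma}

\begin{theorem}[Oracle Property as $h_n\to0$]\label{thm:vanish}
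Assume (V1)--(V3).

(a) If $\lambda_n\to0$, there is a local maximizer with $\hth-\theta_0=O_p\{(nh_n)^{-1/2}\}$.

(b) If also $\sqrt{nh_n}\,\lambda_n\to\infty$, every such local maximizer satisfies $\Prob(\hw^{(2)}=0)\to1$ and
\[
\sqrt{nh_n}\,(\hth-\theta_0)\xrightarrow{d}\N(KB,K\Gamma_0K).
\]

(c) Whatever the sequence $\lambda_n$, no local maximizer is root-$n$ consistent.
\end{theorem}

For the bandwidth $(n_0n_1)^{-0.1}$, the rate is therefore $n^{-2/5}$, and the root-$n$ rate in Theorem 5 of \citet{sun2025biomarkers} is not attained. The limit is centered if $\alpha>1/5$.

\section{Example}

Let $\omega_0$ be any unit vector, $\pi=1/2$, $X\sim\N(\omega_0,I_p)$ and $Y\sim\N(-\omega_0,I_p)$. Write $\sigma^2=1+h^2$ and $F_0=F$. On $\Theta$, for every $h\ge0$,
\[
F_h(\theta)=\frac12\Phi\Big(\frac{c+\omega^T\omega_0}{\sigma}\Big)-\frac12\Phi\Big(\frac{c-\omega^T\omega_0}{\sigma}\Big).
\]
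The unique maximizer is $\theta_0=(\omega_0^T,0)^T$. Since $\omega^T\omega_0=1-\|\omega-\omega_0\|^2/2$,
\[
F_h(\theta)-F_h(\theta_0)=-\frac{\phi(1/\sigma)}{2\sigma}\Big(\|\omega-\omega_0\|^2+\frac{c^2}{\sigma^2}\Big)+o(\|\theta-\theta_0\|^2).
\]
This gives (C2) and the curvature condition in (V3). The moment and smoothness conditions hold by normality, so all the results above apply.

The need for $R_n$ is most visible when $s=1$. Sparsity and the norm constraint then force $\hw=\omega_0$ with probability tending to one. On that event, for large $n$, the left side of \eqref{eq:normal} without $R_n$ is exactly zero, while the right side has positive variance.

\section{Discussion}

In this article, sparsity and asymptotic normality are obtained as two blocks of one equation. The data enter only through \eqref{eq:clt} and \eqref{eq:hess}, which is why the same proof serves both bandwidth regimes. Keeping the cutoff and the multiplier in the equation also produces the correct covariance. Standard errors should accordingly be based on Corollary \ref{cor:law} or Theorem \ref{thm:vanish}.

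Like the original theorem, our results concern local maximizers near the target, with a fixed number of biomarkers. They do not show that a particular algorithm finds such a maximizer. Extending the argument to a growing number of biomarkers would require control of the remainder in \eqref{eq:master} uniformly over its rows.

\appendix
\numberwithin{equation}{section}
\section{Appendix: Proofs}

\subsection{The two elementary lemmas}

\begin{proof}[Proof of Lemma \ref{lem:prob}]
The criterion $S_n$ is a linear combination of two sample means of $\Phi(\theta^TW/h)$, with $W=(-X^T,1)^T$ or $W=(-Y^T,1)^T$. Since $\phi$ and $\phi'$ are bounded, (C1) allows two differentiations under the expectation. The central limit theorem for $\bar U$ and $\bar V$ gives \eqref{eq:clt}, and the law of large numbers gives $\nabla^2S_n(\theta_0)\xrightarrow{P}H$.

Each summand has Hessian $h^{-2}\phi'(\theta^TW/h)WW^T$, and $|\phi'(x)-\phi'(y)|\le\min(1,|x-y|)$. On the ball in \eqref{eq:hess}, this Hessian therefore differs from its value at $\theta_0$ by at most $h^{-2}\|W\|^2\min(1,\delta_n\|W\|/h)$. The mean of this bound tends to zero by dominated convergence, so Markov's inequality gives \eqref{eq:hess}.
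\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:kkt}]
Hold the zero coordinates of $\hw$ at zero. In the remaining variables $L_n$ is continuously differentiable near $\hth$, and Lagrange's rule gives $\hmu$ and the corresponding rows of \eqref{eq:kkt}. If $\hw_t=0$, put $q_t=\partial S_n(\hth)/\partial\omega_t$ and let $e_t$ be the $t$th coordinate vector. Replacing $\hw$ by the unit vector $\hw\cos u+e_t\sin u$ changes $L_n$ by $uq_t-\lambda_n|u|+o(u)$. This is nonpositive for small $u$ of either sign, so $|q_t|\le\lambda_n$.
\end{proof}

\subsection{The oracle property}

\begin{proof}[Proof of Theorem \ref{thm:oracle}]
Let $d=\hth-\theta_0=O_p(r_n)$. Integrate the Hessian along the segment from $\theta_0$ to $\hth$, and use \eqref{eq:hess} with $r_n/\delta_n\to0$. Then \eqref{eq:kkt} becomes
\begin{equation}\label{eq:master}
\hmu J\hth+q=g+r_nZ_n+Hd+o_p(r_n).
\end{equation}

\emph{The limit.} Since $|q_t|\le\lambda_n\to0$, we have $\hmu J\hth\xrightarrow{P}g$. Taking the inner product with the unit vector $J\hth$, which tends to $J\theta_0$, gives $\hmu\xrightarrow{P}\mu$. Hence $g=\mu J\theta_0$.

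\emph{The rows $s<t\le p$.} Here $g_t=0$ and $\hw_t=O_p(r_n)$, so \eqref{eq:master} gives $q_t=O_p(r_n)$. As $r_n=o(\lambda_n)$, with probability tending to one both $|\hw_t|<\lambda_n$ and $|q_t|<\lambda_n$. But $0<|\hw_t|<\lambda_n$ implies $|q_t|=\lambda_n$. Thus $\hw_t=0$, which is (a).

\emph{The rows $t\le s$.} With probability tending to one, $|\hw_t|>a\lambda_n$ and so $q_t=0$. By \eqref{eq:hess}, we may replace $H$ by $\nabla^2S_n(\theta_0)$ in \eqref{eq:master}. In view of (a), these rows then read
\[
-H_n^{11}d^{(1)}+R_n=r_nZ_n^{(1)}+o_p(r_n).
\]
Since $\Sigma$ and $b$ vanish for large $n$, (b) follows from \eqref{eq:clt}.
\end{proof}

\noindent\emph{Remark.} The proof also covers penalties for which $\Sigma$ and $b$ do not vanish. Let $p_{\lambda_n}$ be continuous on $[0,\infty)$ and continuously differentiable on $(0,\infty)$, and let it satisfy the hypothesis on $p''_{\lambda_n}$ in Theorem \ref{thm:exist}. The first step needs only $\sup_{x>0}|p'_{\lambda_n}(x)|\to0$. The second needs only $\inf_{0<x\le Cr_n}p'_{\lambda_n}(x)/r_n\to\infty$ for each $C>0$. In the third, $q^{(1)}=b+\Sigma d^{(1)}+o_p(r_n)$ by the mean value theorem, which again gives \eqref{eq:normal}.

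\subsection{The other results of Section 3}

\begin{proof}[Proof of Theorem \ref{thm:exist}]
We use the standard comparison with $\theta_0$, as in \citet{fan2001variable}, with \eqref{eq:sphere} accounting for the constraint. Take $\delta_n\to0$ satisfying \eqref{eq:hess} and $(r_n+a_n)/\delta_n\to0$. Let $\hth=\theta_0+d$ be a measurable maximizer of $L_n$ on the compact set $\{\theta\in\Theta:\|\theta-\theta_0\|\le\delta_n\}$.

Passing from $\theta_0$ to $\hth$ does not decrease the penalty terms with $t>s$, and changes the sum of the others by at most $\sqrt s\,a_n\|d\|+o(1)\|d\|^2$. By (C2) and \eqref{eq:sphere}, $g^Td=-\mu d^TJd/2$. Taylor's formula and \eqref{eq:hess} now give
\[
0\le L_n(\hth)-L_n(\theta_0)\le(r_n\|Z_n\|+\sqrt s\,a_n)\|d\|-\tfrac12d^T(\mu J-H)d+o_p(1)\|d\|^2 .
\]
By \eqref{eq:sphere}, $d$ is within $\delta_n\|d\|/2$ of a tangent vector. So (C2) yields $d^T(\mu J-H)d\ge\kappa\|d\|^2$ for a constant $\kappa>0$ and all large $n$. Hence $\|d\|=O_p(r_n+a_n)$. In particular, $\|d\|<\delta_n$ with probability tending to one, and then $\hth$ is a local maximizer on $\Theta$.
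\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:law}]
We have $Q^TJ\theta_0=0$ and hence $Q^Tg=0$. With probability tending to one, $q$ is supported on coordinates $s+1,\dots,p$, so $Q^Tq=0$. Multiplying \eqref{eq:master} by $Q^T$ and using $\hmu\xrightarrow{P}\mu$ gives
\[
Q^T(\mu J-H)d=r_nQ^TZ_n+o_p(r_n).
\]
By sparsity and \eqref{eq:sphere}, $d=QQ^Td+O_p(r_n^2)$. Therefore $d=r_nKZ_n+o_p(r_n)$.

For the restricted estimator, Lagrange's rule gives \eqref{eq:kkt} with some $q$ supported on coordinates $s+1,\dots,p$. Its multiplier is $\hmu=\nabla S_n(\hth)^TJ\hth\xrightarrow{P}\mu$, so the same calculation applies.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:false}]
Without $R_n$, the left side of \eqref{eq:normal} is $T_n=-\sqrt nH^{11}d^{(1)}+o_p(1)$, where $H^{11}$ is the leading $s\times s$ block of $H$. By \eqref{eq:sphere}, $\sqrt n\,d^{(1)}$ is within $o_p(1)$ of the hyperplane in $\R^s$ orthogonal to $\omega_0^{(1)}$. The image of that hyperplane under $H^{11}$ has dimension at most $s-1$. Choosing $v\ne0$ orthogonal to the image gives $v^TT_n\xrightarrow{P}0$.

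On the other hand, $x\mapsto\phi\{(c_0-\omega_0^Tx)/h\}\,v^Tx^{(1)}$ is real analytic and nonconstant, so its level sets have Lebesgue measure zero. Thus $v^TU^{(1)}$ has positive variance, and so does the limit in \eqref{eq:normal} in the direction $v$. Hence $T_n$ cannot converge to that limit.
\end{proof}

\subsection{The results of Section 4}

\begin{proof}[Proof of Lemma \ref{lem:vanish}]
Write $h=h_n$, and let $W$ stand for either $W_0$ or $W_1$. Since $\|W\|\ge1$, the moment bounds in (V2) also hold for all smaller nonnegative exponents.

\emph{Means.} The function $F$ is unchanged when $\theta$ is multiplied by a positive number. So $\theta_0$ is an unconstrained local maximizer, and $\nabla F(\theta_0)=0$. By Fubini's theorem, $F_h(\theta)=\E S_n(\theta)=\int F(\omega,c+hx)\phi(x)\,dx$. Taylor's formula, (V3) and dominated convergence give
\[
\nabla F_h(\theta_0)=\tfrac12h^2\partial_c^2\nabla F(\theta_0)+o(h^2),\qquad
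\nabla^2F_h(\theta)=H+O(h+\|\theta-\theta_0\|),
\]
the latter uniformly near $\theta_0$. In particular, $\E Z_n\to B$.

\emph{Gradient.} Conditioning on $\theta_0^TW_1$ and changing variables, we obtain $\E\|U\|=O(1)$, $\E\|U\|^3=O(h^{-2})$ and
\[
h\,\E(UU^T)=\int\phi(x)^2M_1(hx)\,dx\to M_1(0)\int\phi^2 .
\]
The same holds for $V$ with $M_0$. Hence $\Cov(Z_n)\to\Gamma_0$. The third absolute moments of the centered summands of $Z_n$ add up to $O\{n(h/n)^{3/2}h^{-2}\}=O\{(nh)^{-1/2}\}\to0$. Lyapunov's theorem gives $Z_n\xrightarrow{d}\N(B,\Gamma_0)$.

\emph{Hessian.} Let $D_n=S_n-F_h$. The $j$th derivative of $\Phi(\theta^TW/h)$ has norm $h^{-j}|\phi^{(j-1)}(\theta^TW/h)|\,\|W\|^j$, and for $j\le m+2$ differentiation commutes with expectation. At $\theta_0$, for $2\le j\le m+1$, the same change of variables bounds the second moment of this norm by $O(h^{1-2j})$. For $j=m+2$, the norm is at most a constant times $h^{-m-2}\|W\|^{m+2}$ for all $\theta$. Thus
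\[
\nabla^jD_n(\theta_0)=O_p\{(nh^{2j-1})^{-1/2}\}\quad(2\le j\le m+1),\qquad
\sup_\theta\|\nabla^{m+2}D_n(\theta)\|=O_p(h^{-m-2}).
\]
By (V1), we can choose $\gamma$ with $2\alpha/m<\gamma<(1-3\alpha)/2$. Put $\delta_n=hn^{-\gamma}$. The upper bound on $\gamma$ gives $r_n/\delta_n\to0$. Taylor's formula for $\nabla^2D_n$ gives
\[
\sup_{\|\theta-\theta_0\|\le\delta_n}\|\nabla^2D_n(\theta)\|
=O_p\Big\{(nh^3)^{-1/2}\sum_{j=0}^{m-1}n^{-j\gamma}+h^{-2}n^{-m\gamma}\Big\}=o_p(1),
\]
because $\alpha<1/3$ and $m\gamma>2\alpha$. Together with the expansion of $\nabla^2F_h$, this proves \eqref{eq:hess}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:vanish}]
When $\lambda_n\to0$, so that $a_n=0$ eventually, the proofs of Theorem \ref{thm:exist}, of Theorem \ref{thm:oracle}(a) and of the expansion $d=r_nKZ_n+o_p(r_n)$ use (C1) only through two facts. These are $Z_n=O_p(1)$, and \eqref{eq:hess} for one sequence $\delta_n\to0$ with $r_n/\delta_n\to0$. Lemma \ref{lem:vanish} supplies both. Condition (C2) holds by (V3), since $g=0$ and $\mu=0$, and the hypothesis in (b) is $r_n=o(\lambda_n)$. This proves (a) and (b).

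For (c), suppose that a local maximizer has $d=\hth-\theta_0=O_p(n^{-1/2})$, so that $d=o_p(r_n)$. The derivation of \eqref{eq:master} places no condition on $\lambda_n$. Its last row reads $0=r_nZ_{n,p+1}+o_p(r_n)$, and hence $Z_{n,p+1}\xrightarrow{P}0$. This contradicts Lemma \ref{lem:vanish}, because the last diagonal entry of $M_k(0)$ is $f_k(0)>0$.
\end{proof}

\end{document}
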